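# A nearly tight lower bound on the iteration complexity of separable interior-point algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove an unconditional lower bound for interior-point algorithms that combine the columns of the constraint matrix only through short aggregates, such as the normal equations. An aggregate may have any polynomial number of bits in the number $m$ of equality constraints. Directions, step sizes, weights and randomization are unrestricted. For every fixed $\delta>0$ and all large $m$, there are linear optimization problems with polynomially many variables on which reducing the duality gap by a factor $\epsilon\le 1/2$, from an exactly central point, takes $m^{-\delta}\min\{\sqrt m\log(1/\epsilon),\,m\}$ successive aggregations. This matches known algorithms up to $m^\delta$ and logarithmic factors. The same bound holds for the passes of a streaming algorithm whose memory is polynomial in $m$.**

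***Index Terms*— complexity analysis, linear optimization, interior-point algorithm, lower bound, communication complexity.**

## I. Introduction

Since the work of Karmarkar [1], many search directions have been proposed for interior-point methods (IPMs) in linear optimization (LO). Kernel functions [2], [3] and algebraic transformations of the central path [4] each give a whole family of them. Zhang and Xu [5] use the function $(1-t)^2$ and obtain an $O(\sqrt n\log(n/\epsilon))$ bound for $n$ variables. The classical direction has the same bound [6].

For problems with $m$ equality constraints, Lee and Sidford [7] replaced $\sqrt n$ by $\sqrt m$, up to logarithmic factors. We ask whether any further change of direction, step size or weights can do substantially better.

These methods share one feature. An iteration treats the columns of the constraint matrix separately and combines them through a few sums, whose size depends polynomially on $m$. We call such an aggregation a *sweep*, and allow it $m^C$ bits for an arbitrary constant $C$. We prove that, for every fixed $\delta>0$, reducing the duality gap by a factor $\epsilon\le1/2$ requires

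$$
m^{-\delta}\min\{\sqrt m\log(1/\epsilon),\ m\} \tag{1}
$$

sweeps in the worst case. This holds for randomized algorithms, for $n$ polynomial in $m$, and for a starting point on the central path. In particular, one large update can cost $m^{1/2-\delta}$ sweeps.

Both terms of the minimum are attained, up to logarithmic factors. The first is attained by the method of Lee and Sidford, whose streaming version is given in [8]. The second is attained by Clarkson's method [9], as implemented in [10].

Earlier lower bounds for IPMs concern particular algorithms, or algorithms that stay near a central path [11]–[13]. The bounds for parallel convex optimization [14], [15] allow only local oracle queries, which do not provide sums over all constraints. For streaming LO, the bounds in [10], [16] concern fixed dimension and give fewer than $\log n$ passes. The polynomial bound in [17] concerns memory too small to hold a dense normal matrix. To our knowledge, no polynomial lower bound was known for arbitrary polynomial memory.

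Like [10] and [17], we argue through rounds of communication. We use the pointer chasing theorem of Nisan and Wigderson [18], standard polynomial fingerprints [19], and the familiar fact that points of a parabola are exposed by squares. The main work is to represent about $\sqrt m$ pointer steps in $m$ rows with only polynomial growth of errors, and then to reuse these rows at finer accuracies.

The paper is organized as follows. Section II defines the class of algorithms. Section III constructs a proximity function for pointer chasing. In Section IV we build the hard problems and derive the iteration bound. Section V contains concluding remarks.

We write $e$ for the all-one vector, $A_i$ for the $i$th column of $A$, and $\|\cdot\|_1$ for the 1-norm. Products and quotients of vectors are componentwise. Logarithms have base 2.

## II. Separable algorithms for LO

We consider the pair

$$
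(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
(D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},
$$

where $A\in\mathbb Q^{m\times n}$ has rank $m$. We call the pair *centered* if $b=Ae$ and $c=e$. Then $(x,y,s)=(e,0,e)$ is the $\mu$-center for $\mu=1$, and its duality gap is $n$.

### A. The search direction

A modified-Newton direction solves

$$
A\triangle x=0,\qquad A^T\triangle y+\triangle s=0,\qquad s\triangle x+x\triangle s=R.
$$

For a kernel function $\psi$ one takes $R_i=-\mu v_i\psi'(v_i)$, where $v=\sqrt{xs/\mu}$. Elimination gives

$$
\Big(\sum_i \frac{x_i}{s_i}A_iA_i^T\Big)\triangle y=-\sum_i\frac{R_i}{s_i}A_i. \tag{2}
$$

Once $\triangle y$ is known, $\triangle x_i$ and $\triangle s_i$ can be computed from the data attached to column $i$.

### B. Sweeps and rounds

A *separable algorithm of width $B$* keeps a private record for each column and one common record. Initially the $i$th private record contains $A_i$ and $c_i$, and the common record contains $b$. The algorithm may perform three operations.

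1. It may change the common record as a function of that record.
2. It may change a private record as a function of that record and the common record.
3. It may perform a *sweep*. An accumulator of at most $B$ bits passes through the private records in order, and each record may update it. The final value is added to the common record.

Records have unlimited size, and all computations may be randomized and arbitrarily expensive. The output is read from the common record.

With numbers of $m^{O(1)}$ bits, forming (2) takes one sweep of width $m^{O(1)}$. The same is true of a ratio test, an evaluation of a proximity function, a computation of leverage scores, or a derivative of any fixed order of a separable barrier. A streaming algorithm with $B$ bits of memory is a special case, with one sweep per pass.

We prove the bound in a stronger model. Alice holds an initial segment of the columns and their costs, and Bob holds the rest. Both know $b$, and they share random bits. In one *round*, Alice sends at most $B$ bits and Bob replies with at most $B$ bits. Their private computations are unrestricted.

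*Lemma 1:* A separable algorithm of width $B$ with $k$ sweeps can be simulated in $k$ rounds.

*Proof:* Each party keeps its own private records and a copy of the common record. In a sweep, Alice sends the accumulator after her last column, and Bob returns its final value. ■

### C. Pointer chasing

Let Alice hold a map $f_A$ and Bob a map $f_B$, both from $\{0,\ldots,N-1\}$ to itself. Put $f_t=f_A$ for even $t$ and $f_t=f_B$ for odd $t$. Define $z_0=0$ and $z_{t+1}=f_t(z_t)$.

*Lemma 2:* ([18]; see [20] for a stronger bound) Suppose that a protocol with shared randomness uses fewer than $k$ messages and, on every input, computes the parity of $z_k$ with error probability at most $1/3$. Then it communicates $\Omega(N/k^2)-O(k\log N)$ bits.

## III. The proximity function

Fix integers $h\ge3$ and $g\ge1$. Throughout, $q$ is a prime that is sufficiently large in terms of $h$ and $g$. Implied constants may depend on $h$ and $g$. For an integer $L$ with $1\le L\le q^{h-2}$, put

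$$
K=q^h,\qquad T=LK,\qquad N=q^g,\qquad r=g(h+1).
$$

We shall send a unit flow through the states of the pointer chasing process. There are too many states to impose conservation at each one, so we conserve only short fingerprints. Every change of fingerprint introduces an error. The function constructed here is exposed to that error only rarely along a false trajectory.

### A. States and blocks

Write a time $t\in\{0,\ldots,T-1\}$ as

$$
t=(i-1)K+\sum_{p=1}^h j_pq^{p-1},\qquad 0\le j_p<q.
$$

We call $i$ the *stage* of $t$. Let $p(t)$ be the least $p$ with $j_p<q-1$, or $h+1$ if there is none.

A *state* is a tuple $u=(u_0,\ldots,u_h)\in\{0,\ldots,N-1\}^{h+1}$. Its successor $F_t(u)$ is obtained by replacing each of $u_0,\ldots,u_{p(t)-1}$ by $f_t(u_0)$. The *true states* are

$$
u^0=(0,\ldots,0),\qquad u^{t+1}=F_t(u^t).
$$

Thus $u^t_0=z_t$, and $u^t_p$ is a copy of the pointer that is renewed every $q^p$ steps.

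For $0\le p\le h$, let $\pi^u_p\in\mathbb F_q[X]$ have as its coefficients the base-$q$ digits of $u_p,\ldots,u_h$, with $g$ digits for each entry. Its degree is less than $r$. The *fingerprint* $\phi(u)$ is the vector with the $(h+1)q^6$ coordinates

$$
\phi(u)_{p,\xi,\gamma}=\mathbf 1[\pi^u_p(\xi)=\gamma],\qquad \xi,\gamma\in\mathbb F_{q^3}.
$$

At time $t$, the state $u$ has the *addresses* $a_p=\pi_p^u(j_p)\in\mathbb F_q$, for $1\le p\le h$. It belongs to the $h+1$ *blocks*

$$
B_{t,\ell}(u)=(t,\ell,a_{\ell+1},\ldots,a_h),\qquad 0\le\ell\le h.
$$

A stage has at most $2K^2$ blocks. Of these, the $(h+1)K$ blocks $B_{t,\ell}(u^t)$ are called *true*.

The *level* of $u$ at time $t$ is the largest $p$ at which its address differs from that of $u^t$. It is $0$ if all addresses agree. A state of level $\ell$ belongs to exactly those true blocks at time $t$ whose second index is at least $\ell$.

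### B. A counter

Fix $t$ and $u$, and define

$$
W_p=\mathbf 1[\pi_p^u\ne\pi_p^{u^t}],\qquad
\chi_p(\xi)=\mathbf 1[\pi_p^u(\xi)\ne\pi_p^{u^t}(\xi)].
$$

We have $W_0\ge W_1\ge\cdots\ge W_h$. If $u\ne u^t$ has level $\ell$, then $W_\ell=1$.

Let $\beta_p=q(r+1)^p$. For $1\le p\le h$, put

$$
\begin{aligned}
U_p&=(q-1-j_p)W_p+\beta_{p-1}\sum_{\xi=j_p+1}^{q-1}\big(W_p-\chi_p(\xi)\big),\\
Y_p&=\beta_h(W_{p-1}-W_p)\big((h-p+1)q-j_p\big).
\end{aligned}
$$

For $0\le\ell\le h$, put

$$
G_\ell=W_\ell+\sum_{p\ge\max(\ell,1)}U_p+\sum_{p>\ell}Y_p. \tag{3}
$$

All these terms are nonnegative, and at most one $Y_p$ is nonzero. Distinct polynomials of degree less than $r$ agree at no more than $r-1$ points. Hence $U_p\le q-1+(r-1)\beta_{p-1}$, and induction gives

$$
U_1+\cdots+U_p\le\beta_p-1. \tag{4}
$$

In particular, $G_\ell=O(q^2)$.

*Lemma 3:* Let $t$ and $t+1$ lie in the same stage. Suppose that $u\ne u^t$ has level $\ell$, and that $u'=F_t(u)\ne u^{t+1}$ has level $\ell'$. If $p(t)\ge\ell$, then

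$$
G'_{\ell'}\le G_\ell-1,
$$

where primes refer to $u'$ at time $t+1$.

*Proof:* Put $p=p(t)$. The step increases $j_p$ by one. It preserves the digits and addresses with index greater than $p$, and the polynomials with index at least $p$. This applies both to $u$ and to the true state.

It follows that $\ell'\le p$. The terms $U$ and $Y$ with index greater than $p$ are the same in both counters. Also $W_\ell=W'_{\ell'}=1$, so the sum of the $Y$ terms in each counter may be extended over all indices.

Suppose first that $W_p=1$. The $Y$ terms with index at most $p$ vanish before and after the step. Both counters contain the $U$ term with index $p$, and

$$
U_p-U'_p=1+\beta_{p-1}\big(1-\chi_p(j_p+1)\big).
$$

If $\chi_p(j_p+1)=1$, then $\ell'=p$, and the new counter has no lower $U$ terms. Otherwise its lower $U$ terms sum to less than $\beta_{p-1}$, by (4). In both cases the counter drops by at least one.

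Now suppose that $W_p=0$. The entries with indices $0,\ldots,p-1$ coincide with one another in $u'$, and likewise in $u^{t+1}$. Since $u'\ne u^{t+1}$, we have $W'_{p-1}=1$. The new sum of the $Y$ terms is therefore

$$
\beta_h\big((h-p+1)q-j_p-1\big).
$$

Before the step, the nonzero $Y$ term has index at most $p$, so its value is at least $\beta_h((h-p+1)q-j_p)$. This sum thus drops by at least $\beta_h$. By (4), the $U$ terms can increase by at most $\beta_h-1$ in total. ■

### C. Linearization

*Lemma 4:* There are linear forms $\Lambda_{t,\ell}$ whose coefficients, and whose values on all fingerprints, have absolute value at most $q^3$, such that

$$
\Psi_t(u)=\sum_{\ell:\ B_{t,\ell}(u)=B_{t,\ell}(u^t)}\Lambda_{t,\ell}(\phi(u))
$$

has the following properties.

1. $\Psi_t(u^t)=0$, and $\frac12\le\Psi_t(u)\le q^3$ for $u\ne u^t$.
2. If $t$ and $t+1$ lie in the same stage, then $\Psi_{t+1}(F_t(u))\le\Psi_t(u)$ for every $u$.

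*Proof:* Obtain $\widetilde G_\ell$ from (3) by replacing every occurrence of $W_p$, including those in the $U$ and $Y$ terms, by

$$
\widetilde W_p=q^{-3}\sum_{\xi\in\mathbb F_{q^3}}\chi_p(\xi).
$$

Each $\chi_p(\xi)$ is a sum of coordinates of $\phi(u)$. Thus $\widetilde G_\ell$ is a linear form in $\phi(u)$, with coefficients $O(q^2)$, and it vanishes at $u^t$. Since $|\widetilde W_p-W_p|\le r/q^3$,

$$
|\widetilde G_\ell-G_\ell|=O(1/q)\le\tfrac12. \tag{5}
$$

Set $\widetilde G_{h+1}=0$ and $\Lambda_{t,\ell}=\widetilde G_\ell-\widetilde G_{\ell+1}$. These forms satisfy the stated bounds for large $q$. For a state of level $\ell$, the sum defining $\Psi_t$ telescopes to $\widetilde G_\ell$. If $u\ne u^t$, then $G_\ell\ge W_\ell=1$. This proves the first property.

The second property is immediate if $F_t(u)=u^{t+1}$. Otherwise $u\ne u^t$. If $p(t)\ge\ell$, apply Lemma 3 and (5). If $p(t)<\ell$, the step preserves all digits and polynomials with index at least $\ell$. It therefore preserves both the level and the exact value of $\widetilde G_\ell$. ■

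The forms $\Lambda_{t,\ell}$ depend on the true states. They are used only in the analysis.

## IV. The lower bound

Let $m\ge q^{2h+7}$ and put $\rho=1/(2m^2)$. We first construct a system

$$
\hat A\lambda=\hat b,\qquad\lambda\ge0, \tag{6}
$$

with $m$ rows. We then turn it into a centered LO problem.

### A. Sharing rows between stages

A *site* is a pair in $\{1,\ldots,2h\}\times\mathbb Z_{2K^2}$. Number the blocks of each stage by distinct elements of $\mathbb Z_{2K^2}$. Choose independent uniform shifts $\Delta_{i,\nu}\in\mathbb Z_{2K^2}$. Place block number $a$ of stage $i$ at the $2h$ sites

$$
(\nu,\ a+\Delta_{i,\nu}),\qquad 1\le\nu\le2h.
$$

Different blocks of one stage never share a site. A site of a true block is *fresh* if it holds no true block of an earlier stage. The shifts are *good* if every true block has a fresh site.

*Lemma 5:* For all $f_A$ and $f_B$, the shifts are good with probability at least $1-1/q$.

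*Proof:* Fix a true block and condition on the shifts of earlier stages. Its sites fail to be fresh independently, each with probability at most $(h+1)KL/(2K^2)\le1/q$. All of them fail with probability at most $q^{-2h}$. There are $(h+1)KL\le q^{2h-1}$ true blocks, so a union bound gives the result. ■

### B. The constraints

We use three kinds of *arcs*.

- One arc, at time $-1$, enters state $u^0$ at time $0$.
- For $0\le t<T-1$ and every state $u$, an arc at time $t$ leaves $u$ and enters $F_t(u)$ at time $t+1$.
- For every $u$ with $u_0$ odd, an arc at time $T-1$ leaves $u$ and enters no state.

Each end of an arc *visits* all sites of the $h+1$ blocks of its state. A visit has the state $u$ and the stage $i$ of that end. Its sign is $+$ at an entering end and $-$ at a leaving end. An arc has at most $4h(h+1)$ visits, and at most one visit of a given stage at a given site.

A *labeled arc* is an arc with a label $o\in\{1,\ldots,i\}$ chosen for each visit, where $i$ is the stage of the visit. The visit is *active* if $o=i$ and *passive* otherwise. The label is intended to name the first stage that uses the site.

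System (6) has one variable for each labeled arc, called its *weight*. For every time $t=-1,\ldots,T-1$, we require

$$
\text{the total weight of the labeled arcs at time }t\text{ is }1. \tag{7}
$$

Each site $\sigma$ has slack variables $\lambda_{\sigma,0},\ldots,\lambda_{\sigma,L}$ and the constraints

$$
\sum_{\rm active}\pm\rho^i\phi(u)\,\lambda=0, \tag{8}
$$

$$
\sum_{\rm active}\lambda+\lambda_{\sigma,0}=2, \tag{9}
$$

$$
\sum_{\rm passive}\rho^{do}\lambda+\sum_{o=1}^L\rho^{do}\lambda_{\sigma,o}
=L\sum_{\rm active}\rho^{di}\lambda,\qquad d=0,1,2. \tag{10}
$$

The sums marked active and passive run over visits at $\sigma$. In each term, $\lambda$ is the weight of the visiting labeled arc.

Finally, add one more slack variable and the constraint that all variables sum to $m^2$. There are $O(q^{2h+6})$ rows. Add zero rows to make their number $m$.

The number $n_0$ of columns is $m^{O(1)}$. The entries of $\hat A$ have $O(L\log m)$ bits and absolute value at most $m$. Each column depends on at most one of $f_A$ and $f_B$.

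### C. Feasibility of the true path

Call the initial arc and the arcs leaving true states *true*, whatever their labels. Call all other arcs *false*.

*Lemma 6:* If $z_{T-1}$ is odd, then (6) is feasible.

*Proof:* There is one true arc at each time. Label each of its visits by the first stage in which a true arc visits that site. Give these labeled arcs weight one and all others weight zero. Then (7) holds.

A visited site has exactly two active visits of positive weight. They have the same state and stage, and opposite signs. Hence (8) and (9) hold with $\lambda_{\sigma,0}=0$.

The site has at most $2(L-1)$ passive visits of positive weight. Their common label $o$ is the stage of the active visits. Thus (10) holds when $\lambda_{\sigma,o}$ equals $2L$ minus their number.

At an unvisited site, set $\lambda_{\sigma,0}=2$. All remaining site slacks are zero. The variables chosen so far sum to at most $T+1+8hK^2L\le m^2$, so the last slack variable completes the solution. ■

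### D. The effect of a small residual

Assume that the shifts are good. Take any $\lambda\ge0$, and put $\omega=\|\hat A\lambda-\hat b\|_1$. Let $E_i$ be the total weight of the false arcs that have an end in stage $i$, with $E_0=0$. Define

$$
H_i=\rho^{-2i}\omega+\sum_{k<i}\rho^{-2(i-k)}E_k. \tag{11}
$$

For a true block $B_{t,\ell}(u^t)$, its *imbalance* is

$$
I_{t,\ell}=\sum\pm\Lambda_{t,\ell}(\phi(u))\,\lambda,
$$

where the sum runs over all ends of labeled arcs belonging to that block.

*Lemma 7:* If $t$ lies in stage $i$, then

$$
|I_{t,\ell}|\le4q^3(\rho LE_i+H_i).
$$

*Proof:* Choose a fresh site $\sigma$ of the block. At this site, let $M_k$ be the weight of the active visits of stage $k$. Let $P$ be the weight of the passive visits of stage $i$, and put $M^+=\sum_{k>i}M_k$.

Since $\sigma$ is fresh, only false arcs visit it in earlier stages. Therefore

$$
M_k\le E_k\qquad(k<i). \tag{12}
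$$

By (7), the true arcs at times $t-1$ and $t$ have total weight at least $2-\omega-E_i$. They all visit $\sigma$ in stage $i$, so $M_i\ge2-\omega-E_i-P$. Constraint (9) now gives

$$
M^+\le E_i+P+2\omega\le E_i+P+H_i. \tag{13}
$$

Combine the three rows (10) with multipliers $1$, $-2\rho^{-i}$ and $\rho^{-2i}$. Each multiplier has absolute value at most $\rho^{-2i}$. A term with label $o$ receives the nonnegative factor

$$
(1-\rho^{o-i})^2.
$$

This factor is zero for $o=i$ and at most one for $o>i$. For $o<i$, it lies between $1/\rho$ and $\rho^{-2(i-o)}$.

Every passive visit of stage $i$ has $o<i$. Dropping the other terms on the left, and using (12) and (13), we obtain

$$
P/\rho\le L(H_i+M^+)\le L(E_i+P+2H_i).
$$

Since $\rho L\le1/2$, it follows that

$$
P\le2\rho LE_i+2H_i,\qquad M^+\le2E_i+3H_i. \tag{14}
$$

Finally, apply $\rho^{-i}\Lambda_{t,\ell}$ to the rows (8). The active visits of stage $i$ give $I_{t,\ell}$, apart from the omitted passive terms, whose total is at most $q^3P$ in absolute value. Earlier stages and the residual contribute at most $q^3H_i$. Later stages contribute at most $q^3\rho M^+$. Hence

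$$
|I_{t,\ell}|\le q^3(P+H_i+\rho M^+).
$$

Substituting (14) proves the lemma. ■

*Lemma 8:* If the shifts are good and $z_{T-1}$ is even, then every $\lambda\ge0$ satisfies

$$
\|\hat A\lambda-\hat b\|_1\ge m^{-7L}.
$$

*Proof:* Let $\mathrm{in}_t$ and $\mathrm{out}_t$ be the weighted sums of $\Psi_t(u)$ over the entering ends and the leaving ends at time $t$. By the definition of $\Psi_t$,

$$
\mathrm{in}_t-\mathrm{out}_t=\sum_{\ell=0}^h I_{t,\ell}.
$$

Within a stage, Lemma 4 gives $\mathrm{in}_{t+1}\le\mathrm{out}_t$. At the first time of stage $i$, only false arcs contribute to $\mathrm{in}_t$, so $\mathrm{in}_t\le q^3E_{i-1}\le q^3H_i$. By Lemma 7, throughout stage $i$,

$$
\mathrm{out}_t\le5(h+1)Kq^3(\rho LE_i+H_i).
$$

The false arcs leaving states at time $t$ have weight at most $2\,\mathrm{out}_t$. Summing over the stage, we get

$$
E_i\le E_{i-1}+10(h+1)K^2q^3(\rho LE_i+H_i)\le m(\rho LE_i+H_i).
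$$

Since $m\rho L\le1/2$, this implies $E_i\le2mH_i$. By (11),

$$
H_1=4m^4\omega,\qquad H_{i+1}=4m^4(H_i+E_i)\le m^6H_i.
$$

Consequently $E_L\le2mH_L\le m^{6L}\omega$.

As $z_{T-1}$ is even, every arc at time $T-1$ is false. Thus (7) gives $E_L\ge1-\omega$, and so $\omega\ge(1+m^{6L})^{-1}\ge m^{-7L}$. ■

### E. Duality gap

Put

$$
\kappa=20m^9n_0,\qquad n_1=8\kappa m^2,\qquad n=n_0+2m+n_1.
$$

Then $n_1\ge\frac{20}{21}n$. We use variables $x=(\lambda,x^+,x^-,w)$, where $x^\pm\in\mathbb R^m$ and $w\in\mathbb R^{n_1}$. Write $\bar w=e^Tw/n_1$. Our problem is

$$
\min\Big\{e^Tx:\ \hat A\lambda+\frac{x^+-x^-}{n}+\bar w(\kappa\hat b-\hat Ae)=\kappa\hat b,\ x\ge0\Big\}. \tag{15}
$$

Its constraint matrix has rank $m$, and $x=e$ is feasible. Hence it is centered.

*Lemma 9:* If $z_{T-1}$ is odd, the optimal value of (15) is $\kappa m^2$. If $z_{T-1}$ is even and the shifts are good, the optimal value is at least

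$$
\kappa m^2+\tfrac23\,n\,m^{-7(L-1)}.
$$

*Proof:* For a feasible $x$, put $\zeta=e^Tx-\kappa m^2$ and $\alpha=e^T(x^++x^-)$. The row that sums the variables of (6) gives

$$
e^T\lambda\ge\kappa m^2(1-\bar w)-\alpha/n.
$$

Therefore

$$
\zeta\ge\tfrac78n_1\bar w+\tfrac12\alpha\ge\tfrac56n\bar w+\tfrac12\alpha\ge0. \tag{16}
$$

In the odd case, multiply the solution from Lemma 6 by $\kappa$ and set the other variables to zero. This gives $\zeta=0$.

In the even case, we may assume that $\zeta\le\frac23n$. Then (16) gives $\bar w\le\frac45$. Put $\lambda'=\lambda/((1-\bar w)\kappa)$. Since $\|\hat Ae\|_1\le m^2n_0$,

$$
\|\hat A\lambda'-\hat b\|_1
\le\frac5\kappa\Big(\bar w\,m^2n_0+\frac\alpha n\Big)
\le\frac{6m^2n_0+10}{\kappa}\,\frac\zeta n
\le m^{-7}\frac\zeta n.
$$

Lemma 8 now gives $\zeta\ge n\,m^{-7(L-1)}$. ■

### F. Fixing the parameters

Let $\delta>0$ and an integer $C\ge1$ be given. Choose $h\ge3$ with $9/(2h+7)<\delta$, and put $g=(2h+8)(C+6)$.

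For large $m$, let $q$ be the largest prime with $q^{2h+7}\le m$. By Bertrand's postulate, $q\ge\frac12m^{1/(2h+7)}$. In particular, $N\ge m^{C+6}$ for large $m$.

For $0<\epsilon\le1/2$, take

$$
L=\min\left\{1+\left\lfloor\frac{\log(1/(2\epsilon))}{7\log m}\right\rfloor,\ q^{h-2}\right\}.
$$

Then

$$
m^{-7(L-1)}\ge2\epsilon. \tag{17}
$$

The first term of the minimum is at least $\log(1/\epsilon)/(14\log m)$. Moreover,

$$
K=\Omega\big(m^{1/2-7/(4h+14)}\big),\qquad Kq^{h-2}=\Omega\big(m^{1-9/(2h+7)}\big).
$$

For all sufficiently large $m$, uniformly in $\epsilon$, we therefore have

$$
4m^{-\delta}\min\{\sqrt m\log(1/\epsilon),\ m\}\le T\le m. \tag{18}
$$

### G. Iteration complexity

*Theorem 10:* For every $\delta>0$ and every integer $C\ge1$, there is a constant $C'$ with the following property. For all $m\ge C'$ and $0<\epsilon\le1/2$, there is a finite family of centered LO problems with $m$ equality constraints, $n\le m^{C'}$ variables, and entries of at most $C'\min\{\log(m/\epsilon),m\}$ bits. The columns are split between Alice and Bob in a fixed way.

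Suppose that a randomized protocol with messages of at most $m^C$ bits estimates the optimal value of every problem in the family with error less than $\frac23\epsilon n$, with probability at least $3/4$. Then its worst-case number of rounds is at least

$$
m^{-\delta}\min\{\sqrt m\log(1/\epsilon),\ m\}.
$$

*Proof:* Take the problems (15), for all $f_A$, $f_B$ and all shifts, with the parameters above. They have the stated size. Give Bob the columns of the labeled arcs at odd times. Give Alice all other columns, and place hers first.

Suppose that the protocol uses at most $T/4$ rounds. We use it to compute the parity of $z_{T-1}$.

The parties draw the shifts from their shared random bits. Each constructs its own columns of $\hat A$. Bob sends the sum of his columns, which takes at most $m^3$ bits. Alice now knows $\hat Ae$ and can construct the remaining columns of (15). The right-hand side does not depend on $f_A$ or $f_B$.

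They then run the protocol. For good shifts, Lemma 9 and (17) show that the optimal value is $\kappa m^2$ in the odd case and at least $\kappa m^2+\frac43\epsilon n$ in the even case. A correct estimate therefore determines the parity. By Lemma 5, the total error probability is at most $1/4+1/q\le1/3$.

Including the announcement of the answer, the parties use at most $T/2+2<T-1$ messages and at most $m^{C+3}$ bits. Lemma 2 requires

$$
\Omega(N/T^2)-O(T\log N)=\Omega(m^{C+4})
$$

bits. This is a contradiction for large $m$. The theorem follows from (18). ■

*Corollary 1:* Fix $\delta>0$ and $C$, and let $m$ be sufficiently large. Suppose that a separable algorithm of width $m^C$ finds, with probability at least $3/4$, a feasible pair with $x^Ts\le\epsilon n$ for every centered problem with $m$ constraints, where $0<\epsilon\le1/2$. Then its worst-case number of sweeps is at least (1), even on problems with $n=m^{O(1)}$. If each iteration uses $m^{o(1)}$ sweeps, then (1) is also a lower bound on the number of iterations.

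*Proof:* Apply Theorem 10 with $\delta/2$, increasing $C$ if necessary. We may assume $\epsilon\ge2^{-m}$, since replacing a smaller $\epsilon$ by $2^{-m}$ weakens the task and does not change (1).

For a pair with $x^Ts\le\epsilon n$, the number $c^Tx-\epsilon n/2$ is within $\epsilon n/2$ of the optimal value. One more sweep computes this number with error less than $\epsilon n/6$. Lemma 1 then gives a protocol as in Theorem 10. The spare factor $m^{\delta/2}$ absorbs the extra sweep and the number of sweeps per iteration. ■

*Remark 1:* Theorem 10 asks only for an estimate of the optimal value. It therefore also applies to infeasible and dual methods that provide such an estimate. By Lemma 1, it applies to streaming algorithms with $m^C$ bits of memory.

*Remark 2:* Some limit on precision is necessary, because one exact real number could encode all of Alice's data. The work within an iteration matters as well. For example, the long-step method of [21] has logarithmically many outer iterations, but recenters by a long sequence of dependent coordinate updates. Corollary 1 counts the sweeps needed for such inner work.

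## V. Conclusion

For separable algorithms of polynomial width, we have determined the worst-case number of sweeps in terms of $m$ and $\epsilon$, up to an arbitrarily small power of $m$. No choice of kernel function, algebraic transformation, weights or update strategy within this class lowers the exponent $1/2$. The factor $\log(1/\epsilon)$ is also necessary, until the bound reaches $m$. The proof uses no unproved hypothesis and no neighborhood of the central path.

The hard problems have many more variables than constraints, and the degree of the polynomial bound on $n$ depends on $\delta$ and $C$. The result therefore does not give a $\sqrt n$ lower bound. When $n=O(m)$ and the entries have polynomial length, the whole input fits in one sweep, so that case requires a different model. It also remains open whether $m^\delta$ can be replaced by a power of $\log m$.

## References

[1] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, pp. 373–395, 1984.

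[2] J. Peng, C. Roos, and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization," *Mathematical Programming*, vol. 93, pp. 129–171, 2002.

[3] Y. Bai, M. El Ghami, and C. Roos, "A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization," *SIAM Journal on Optimization*, vol. 15, pp. 101–128, 2004.

[4] Z. Darvay, "A weighted-path-following method for linear optimization," *Studia Universitatis Babeş-Bolyai, Informatica*, vol. 47, pp. 3–12, 2002.

[5] L. Zhang and Y. Xu, "A full-Newton step interior-point algorithm based on modified-Newton direction," *Journal of Software*, vol. 6, no. 10, pp. 2029–2035, 2011.

[6] C. Roos, T. Terlaky, and J.-P. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, 1997.

[7] Y. T. Lee and A. Sidford, "Path finding methods for linear programming: Solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow," in *Proc. FOCS*, 2014.

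[8] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou, "Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching," in *Proc. ICALP*, 2023.

[9] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, pp. 488–499, 1995.

[10] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[11] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, pp. 233–252, 1996.

[12] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming*, vol. 113, pp. 1–14, 2008.

[13] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," in *Proc. STOC*, 2022.

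[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, pp. 451–463, 1994.

[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

[16] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete & Computational Geometry*, vol. 37, pp. 79–102, 2007.

[17] S. Assadi, Y. Chen, and S. Khanna, "Polynomial pass lower bounds for graph streaming algorithms," in *Proc. STOC*, 2019.

[18] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, pp. 211–219, 1993.

[19] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[20] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combinatorics, Probability and Computing*, vol. 29, pp. 485–494, 2020.

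[21] S. Jiang, R. Kyng, and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403, 2026.
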